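# A Short Proof of the Error Bounds for Co-Regularization Transfer in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Lin, Reimherr and Li (2025) state estimation and prediction bounds for Co-Regularization Transfer (CoRT) in terms of the total sample size $N$. We show that the statement is false without a condition on the sample sizes, and we give a short, self-contained proof under the condition it needs, namely that every task has a sample of order $N$. The proof uses one first-order inequality and the curvature of a single task. It covers every regularizer in the original class and every stationary point, and it removes the terms involving the similarity level. If only the target sample is of order $N$, the same argument applies once the target penalty is large enough. If the target sample is $o(N)$, no estimator attains the stated bounds.

## 1 Introduction

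CoRT fits a target parameter and its contrasts with several source parameters in one penalized likelihood. The main result of Liu et al. (2025), their Theorem 1, bounds the $\ell_2$ error for the target by $(s\log p/N)^{1/2}+(\log p/N)^{1/4}h^{1/2}$. Here $s$ is the sparsity and $h$ bounds the $\ell_1$ norms of the contrasts. Companion bounds are given for the $\ell_1$ and prediction errors.

Their proof builds a restricted strong convexity (RSC) inequality for a composite design and then follows the nonconvex theory of Loh and Wainwright (2015). The composite curvature contains the factors $n_k/N$, which are later treated as constants. This leads to the question:

*For which sample sizes do the bounds hold, and how little is needed to prove them?*

Our contributions are as follows.

- We prove all three bounds, without the terms in $h$, when $\min_k n_k\gtrsim N$ (Theorem 1 and Corollary 1). The proof has three short steps and uses no external error bound or lemma.
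- We prove them under $n_0\gtrsim N$ alone, with arbitrary source data, when the target penalty is large enough relative to the source penalties (Theorem 2).
- We show that both sample-size conditions are necessary (Theorem 3). **The theorem as printed is therefore false, and we do not claim to prove it for unrestricted sample sizes.**

**Related Works.** CoRT extends the linear-model estimator of Liu (2024). It is close to the data shared Lasso (Gross and Tibshirani, 2016) and to the first step of TransFusion (He et al., 2024). He et al. already noted that the analysis of Liu (2024) needs comparable target and source samples. Theorem 3(a) is the one-sparse case of the minimax lower bound of Li et al. (2022, Theorem 2); see also Tian and Feng (2023). We reprove it to check that the hard instances meet the CoRT hypotheses.

The closest proof is that of Loh and Wainwright (2015), which builds on the Lasso analysis of Bickel et al. (2009) and Negahban et al. (2012). From it we take the use of the first-order condition in the direction of the truth, and the standard score bound. Their main theorem requires the concavity of the penalty to be below $4/3$ of the curvature of the loss. They remark that this seems unnecessary in general, and they avoid it for the capped-$\ell_1$ penalty. Zhang and Zhang (2012) and Feng and Zhang (2019) give other analyses of concave penalties. The principle behind Theorem 2, that a Lipschitz coupling penalty limits the influence of other tasks, appears in Duan and Wang (2023).

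## 2 Transfer via Co-Regularization

**Problem Setup.** Task $0$ is the target and tasks $1,\dots,K$ are the similar sources. As in the original proof, $K$ is fixed. Task $k$ has $n_k$ i.i.d. observations $(\mathbf x,y)$, and $N=\sum_{k=0}^K n_k$. Given $\mathbf x\in\mathbb R^p$, the response has density $\exp\{y\,\mathbf x^\top\beta^{(k)}-\psi(\mathbf x^\top\beta^{(k)})\}$ with respect to a fixed measure. The loss of task $k$ is the convex function

$$\ell_k(\beta)=\frac1{n_k}\sum_{i=1}^{n_k}\Big\{\psi(\mathbf x_i^{(k)\top}\beta)-y_i^{(k)}\mathbf x_i^{(k)\top}\beta\Big\}.$$

The contrasts $\delta^{(k)}=\beta^{(k)}-\beta^{(0)}$ satisfy $\|\delta^{(k)}\|_1\le h$. We write $\theta=(\beta^{(0)},\delta^{(1)},\dots,\delta^{(K)})$.

**Definition 1** (CoRT). *For $\vartheta=(\vartheta_0,\dots,\vartheta_K)$ in a convex set $\Omega$, the objective is*

$$F(\vartheta)+\sum_{k=0}^K P_{\lambda_k}(\vartheta_k),\qquad F(\vartheta)=w_0\ell_0(\vartheta_0)+\sum_{k=1}^K w_k\ell_k(\vartheta_0+\vartheta_k).\tag{1}$$

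*A point $\hat\theta=(\hat\beta^{(0)},\hat\delta^{(1)},\dots,\hat\delta^{(K)})\in\Omega$ is stationary if the one-sided derivative of (1) at $\hat\theta$ toward every point of $\Omega$ is nonnegative.*

Every local or global minimizer is stationary. The regularizers and the set $\Omega$ are those of Liu et al. (2025) and are recalled in Appendix B. The Lasso needs no constraint, while nonconvex penalties come with an $\ell_1$ side constraint.

**Remark 1.** *Liu et al. define CoRT with $w_k=1$, while their proof uses the pooled weights $w_k=n_k/N$. Our upper bounds cover both.*

## 3 Theoretical Analysis

**Assumption 1.** *$\psi''(t)\le\alpha_u$ for all $t\in\mathbb R$.*

**Assumption 2.** *Let $\mathcal E_k(u)=\langle\nabla\ell_k(\beta^{(k)}+u)-\nabla\ell_k(\beta^{(k)}),u\rangle$. There are constants $\alpha>0$ and $\tau\ge0$ such that, for every $k$,*

$$\mathcal E_k(u)\ge\begin{cases}\alpha\|u\|_2^2-\tau\frac{\log p}{n_k}\|u\|_1^2,&\|u\|_2\le1,\\[2pt] \alpha\|u\|_2-\tau\sqrt{\frac{\log p}{n_k}}\,\|u\|_1,&\|u\|_2\ge1.\end{cases}$$

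This is an event determined by the design. A statement "under Assumption 2, with probability $1-\pi$" means that the probability that Assumption 2 holds and the conclusion fails is at most $\pi$.

**Assumption 3.** *Every covariate coordinate in every task satisfies $\mathrm E\exp(x_j^2/\sigma^2)\le2$.*

The assumptions of Liu et al. imply these. They also require $4\alpha\ge3\tau$ and centered covariates with well-conditioned covariances. Our upper bounds do not use these extra conditions, and our counterexamples satisfy them.

### 3.1 Main Theoretical Results for Estimation

Put $r_N=\sqrt{\log p/N}$ and $D^2=\mathcal E_0(\hat\beta^{(0)}-\beta^{(0)})$. The statement under study is the following.

**Claim** (Liu et al., 2025, Theorem 1). *Suppose Assumptions 1–3 hold, $\|\beta^{(0)}\|_0\le s$, $\|\delta^{(k)}\|_0\le Cs$, and $\sqrt s\,r_N+\sqrt{hr_N}=o(1)$. If $\lambda_k\asymp r_N$, then with probability at least $1-c/p$,*

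$$\begin{aligned}\|\hat\beta^{(0)}-\beta^{(0)}\|_1&\lesssim sr_N+\sqrt{shr_N},\\ \|\hat\beta^{(0)}-\beta^{(0)}\|_2&\lesssim\sqrt s\,r_N+\sqrt{hr_N},\\ D^2&\lesssim sr_N^2+r_N^{3/2}\sqrt{sh}+hr_N.\end{aligned}$$

As in the original proof, the constants in $\lambda_k\asymp r_N$ must be large enough for the penalty to dominate the score.

**Theorem 1** (Errors for CoRT). *Let $r=\sqrt{\log p/\min_kn_k}$ and $w_k\in[w,1]$ for a constant $w>0$. Suppose Assumptions 1–3 and Conditions 1–2 of Appendix B hold, $\|\beta^{(0)}\|_0\le s$, $\|\delta^{(k)}\|_0\le Cs$, and $\sqrt s\,r=o(1)$.*

*There is a constant $A\ge1$ such that, for any constant $A'\ge A$ and any $\lambda_k\in[Ar,A'r]$, with probability at least $1-2(K+1)/p$ every stationary point satisfies*

$$\|\hat\beta^{(0)}-\beta^{(0)}\|_1\lesssim sr,\qquad\|\hat\beta^{(0)}-\beta^{(0)}\|_2\lesssim\sqrt s\,r,\qquad D^2\lesssim sr^2.\tag{2}$$

**Corollary 1.** *If $\min_kn_k\ge\rho N$ for a constant $\rho>0$, the Claim holds for all sufficiently large tuning constants, for both weightings in Remark 1, and with the terms in $h$ deleted.*

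Indeed, in this case $r_N\le r\le r_N/\sqrt\rho$, and both weightings lie in $[\rho,1]$.

If the target penalty may be chosen after the source penalties, nothing needs to be assumed about the sources.

**Theorem 2** (Arbitrary sources). *Let $r=\sqrt{\log p/n_0}$ and $w_0\in[w,1]$. Suppose Assumptions 1–3 hold for the target, $\|\beta^{(0)}\|_0\le s$, and $\sqrt s\,r=o(1)$. Let the penalties satisfy Condition 1, with $\sum_{k\ge1}\lambda_k\le Br$ for a constant $B$. Let $\Omega=\Omega_0\times\mathbb R^{Kp}$, where Condition 2 holds for $\Omega_0$ and $\beta^{(0)}$.*

*There is a constant $A\ge1$, depending also on $B$, such that for any constant $A'\ge A$ and any $\lambda_0\in[Ar,A'r]$, every stationary point satisfies (2) with probability at least $1-2/p$.*

In particular, the bounds of the Claim hold whenever $n_0\gtrsim N$ and the constant in $\lambda_0\asymp r_N$ is large enough relative to the others.

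### 3.2 Necessity of the Sample-Size Conditions

Consider independent tasks with $\mathbf x\sim\mathcal N(0,I_p)$ and $y\mid\mathbf x\sim\mathcal N(\mathbf x^\top\beta^{(k)},1)$. Assumptions 1 and 3 hold for this model.

**Theorem 3** (Lower bounds).

*(a) Let $p\ge16$ and $h=\sqrt{\log p/n_0}$. For any source sample sizes and any estimator $\tilde\beta$, there is an index $j$ such that, when $\beta^{(0)}=h\mathbf e_j$ and all source parameters are zero,*

$$\mathbb P\big(\|\tilde\beta-\beta^{(0)}\|_2\ge h/\sqrt2\big)\ge1/4.$$

*(b) Let $\min_kn_k\to\infty$, $n_0\gtrsim N$ and $n_1/N\to0$, and let all parameters be zero. Use the Lasso with $w_k=1$ and $\lambda_k=A_kr_N$, where the positive constants satisfy $A_1\ge2\sum_{k\ne1}A_k$. If $p\to\infty$ slowly enough, then with probability tending to one,*

$$\|\hat\beta^{(0)}\|_2\ge A_1\sqrt p\,r_N/9.$$

**Discussion.** The instances in (a) have $s=C=1$ and $\|\delta^{(k)}\|_1=h$. For them, the right-hand sides of the $\ell_1$ and $\ell_2$ bounds in the Claim both equal

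$$r_N+\sqrt{hr_N}\le2(n_0/N)^{1/4}h.$$

This is $o(h)$ when $n_0/N\to0$, which contradicts (a).

For a concrete example, take $K=1$, $n_1=\lceil n_0\log n_0\rceil$ and $p=\lceil n_0\log^2n_0\rceil$, so that $p\gg N\gg n_0$. By Lemma 3(ii), Assumption 2 holds with $\alpha=\tau=1/2$ and probability tending to one. All other hypotheses of the Claim hold, yet its conclusion fails with probability at least $1/4-o(1)$. For any other diverging sample sizes with $n_0/N\to0$, take $p\to\infty$ with $p\le\min_kn_k/16$ and use Lemma 3(i).

In (b), the Claim with $s=1$ and $h=0$ predicts an error $O(r_N)$. It is off by the diverging factor $\sqrt p$, and the tuning constants can be arbitrarily large.

Passing to subsequences gives a complete answer for the estimator as originally defined ($w_k=1$), with $K$ fixed and diverging sample sizes:

- The Claim holds for all sufficiently large tuning constants if and only if $\min_kn_k\gtrsim N$.
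- It holds for some tuning constants, with any side constraint placed on the target block, if and only if $n_0\gtrsim N$.

**Table 1:** Ingredients of the two proofs.

| | Liu et al. (2025), following Loh and Wainwright (2015) | This paper |
|---|---|---|
| Curvature | RSC lemma for a composite design | Assumption 2 for one task |
| Penalty | Subadditivity, sorting lemma, norm comparison | Bounds on a scalar derivative |
| Localization to the unit ball | Separate first stage | Not needed |
| Prediction error | Separate argument | Same inequality |
| Concavity of the penalty | Below $4/3$ of the composite curvature | Any constant |

**Remark 2.** *Applying the theorem of Loh and Wainwright to the stacked parameter would not give Theorem 1. In the Gaussian model above, the population curvature of $F$ in the direction $(u,-u,\dots,-u)$ is $w_0/(K+1)$. For SCAD with its usual parameter $3.7$ (Fan and Li, 2001), their condition needs a curvature above $0.27$. This fails for unit weights when $K\ge3$, and for pooled weights with equal samples when $K\ge1$.*

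## 4 Discussion

The corrected bounds follow from stationarity and the curvature of the task with the largest error. Wherever they hold, $N\asymp n_0$, so they have the order of the target-only Lasso bounds. They therefore do not establish a gain in rate from transfer. This does not bear on the empirical gains reported for CoRT.

We have not treated growing $K$ in the upper bounds. We also leave open the pooled-weight variant in the case where $n_0\gtrsim N$, some source is much smaller than $N$, and the target penalty does not dominate.

# Supplement

## A Notations

We take $p\ge2$ and $s\ge1$, and write $a\wedge b=\min(a,b)$. The vector $\mathbf e_j$ is the $j$-th coordinate vector, and $\Delta_M$ is the restriction of $\Delta$ to an index set $M$.

The constant $A$ in Theorem 1 depends only on $K,w,\alpha,\tau,\alpha_u,\sigma$ and the constants $\gamma,b$ below. The constants hidden in (2), and the threshold below which $\sqrt s\,r$ must lie, may also depend on $C$ and $A'$.

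## B Regularizer Detail

Penalties act coordinatewise and are summed. Liu et al. allow a slope $L\lambda$ at the origin; we absorb the constant $L$ into $\lambda$.

**Condition 1.** *(i) $P_\lambda$ is even and $P_\lambda(0)=0$. (ii) It is differentiable away from $0$, and $P'_\lambda(0+)=\lambda$. (iii) It is nondecreasing on $[0,\infty)$. (iv) $P_\lambda(t)/t$ is nonincreasing on $(0,\infty)$. (v) $P_\lambda(t)+\gamma t^2/2$ is convex for a constant $\gamma\ge0$.*

**Condition 2.** *The convex set $\Omega$ contains $\theta$, and one of the following holds.*

- *(a) All penalties are the Lasso. We then set $\gamma=0$ and $b=1$.*
- *(b) $\|\vartheta\|_1\le b/r$ on $\Omega$, for a constant $b\ge1$.*

Case (b) includes the side constraint in Remark 4 of Liu et al. Its radius is proportional to $1/\lambda$, and our tuning has $\lambda\ge r$.

## C Technical Details for Estimation

### C.1 Proofs for the Upper Bounds

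*Proof of Theorem 1.* Let $\Delta=\hat\theta-\theta$, with blocks $\Delta_0,\dots,\Delta_K$. The errors in the task parameters are $u_0=\Delta_0$ and $u_k=\Delta_0+\Delta_k$ for $k\ge1$. Let $M$ be the support of $\theta$, so that $|M|\le(1+CK)s$. Put

$$d_2=\|\Delta\|_2,\qquad d_1=r\|\Delta\|_1,\qquad d_M=r\|\Delta_M\|_1,$$

$$\mathcal E=\langle\nabla F(\hat\theta)-\nabla F(\theta),\Delta\rangle=\sum_{k=0}^Kw_k\mathcal E_k(u_k),\qquad T=\mathcal E+d_1.$$

Each $\mathcal E_k$ is nonnegative by convexity. It suffices to show $d_2\lesssim\sqrt s\,r$ and $T\lesssim sr^2$, because

$$\|u_0\|_2\le d_2,\qquad\|u_0\|_1\le T/r,\qquad D^2\le T/w.$$

By Lemma 2 and a union bound, with probability at least $1-2(K+1)/p$ we have $\|\nabla F(\theta)\|_\infty\le c_0r$, where $c_0=2(K+1)\sigma\sqrt{\alpha_u}$. The rest of the proof is deterministic.

**Step 1: Stationarity.** Differentiate (1) at $\hat\theta$ in the direction $-\Delta$. By Lemma 1, the penalties on $M$ increase at rate at most $A'd_M$. Off $M$ we have $\hat\theta_j=\Delta_j$, so those penalties decrease at rate

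$$Z=\sum_{j\notin M,\ \Delta_j\ne0}|\Delta_j|\,P'_{\lambda(j)}(|\Delta_j|),$$

where $\lambda(j)$ is the level of the block containing $j$. Stationarity and the score bound give

$$\mathcal E+Z\le c_0d_1+A'd_M.\tag{3}$$

Lemma 1 also gives $Z\ge0$ and $Z\ge A(d_1-d_M)-\gamma d_2^2$. Hence

$$d_1\le d_M+Z/A+q,\qquad\text{where } q=d_1\wedge(\gamma d_2^2/A).\tag{4}$$

Take $A\ge c_0+1$ and add $c_0+1$ times (4) to (3). The terms in $Z$ can be dropped, leaving $T\le2A'd_M+(c_0+1)q$.

For the Lasso, $q=0$. Otherwise $d_1\le2b$. A minimum is at most a geometric mean, so $q\le\sqrt{2b\gamma/A}\,d_2$, and also $q\le\gamma d_2^2/A$. Since $d_M\le r\sqrt{|M|}\,d_2$, we obtain

$$T\le\varepsilon d_2+\eta\,(d_2\wedge d_2^2),\tag{5}$$

where

$$\varepsilon=2A'r\sqrt{|M|}=o(1),\qquad\eta=(c_0+1)\max\big\{\gamma/A,\sqrt{2b\gamma/A}\big\}.$$

**Step 2: Curvature of one task.** Let $k$ maximize $\|u_k\|_2$, and put $m=2K+1$. Since $\Delta_l=u_l-u_0$ for $l\ge1$, we have $d_2\le m\|u_k\|_2$. Also $r\|u_k\|_1\le d_1$ and $\mathcal E_k(u_k)\le\mathcal E/w$. Assumption 2 for this task gives

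$$\frac{\alpha d_2}{m}\le\frac{\mathcal E}{w}+\tau d_1\quad\text{if }\|u_k\|_2\ge1,\qquad\qquad\frac{\alpha d_2^2}{m^2}\le\frac{\mathcal E}{w}+\tau d_1^2\quad\text{if }\|u_k\|_2\le1.$$

In the second case $d_1\le2b$. This is immediate under the side constraint. For the Lasso, (5) gives $d_1\le\varepsilon d_2\le\varepsilon m$, which is at most $2b$ for small $\varepsilon$. So in both cases

$$d_2\wedge d_2^2\le c_1T,\qquad c_1=\frac{m^2}{\alpha}\max\{1/w,\,2b\tau\}.\tag{6}$$

**Step 3: Conclusion.** The constant $c_1$ does not depend on $A$, so we can choose $A$ with $\eta c_1\le1/2$. Then (5) and (6) give $T\le2\varepsilon d_2$. Substituting this into (6) gives $1\wedge d_2\le2c_1\varepsilon$. Once $2c_1\varepsilon<1$, we conclude that

$$d_2\le2c_1\varepsilon\lesssim\sqrt s\,r,\qquad T\le4c_1\varepsilon^2\lesssim sr^2.\qquad\square$$

*Proof of Theorem 2.* Let $u_0=\hat\beta^{(0)}-\beta^{(0)}$, and differentiate (1) in the feasible direction $(-u_0,u_0,\dots,u_0)$. Every source parameter $\hat\beta^{(0)}+\hat\delta^{(k)}$ stays fixed, so the source losses do not change. By Lemma 1, the source penalties increase at rate at most $Br\|u_0\|_1$.

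Thus, on the event of Lemma 2 for the target, (3) holds for the target block alone, with $c_0=2\sigma\sqrt{\alpha_u}+B$. The preceding proof uses stationarity only through (3), so the rest of it applies with $K=0$. $\square$

### C.2 Proofs for the Lower Bounds

*Proof of Theorem 3(a).* Let $Q_j$ be the law of all the data when $\beta^{(0)}=h\mathbf e_j$, and $Q_0$ the law when $\beta^{(0)}=0$. The source data have the same law in every case, so

$$\mathrm{KL}(Q_j\,\|\,Q_0)=\frac{n_0h^2}{2}=\frac{\log p}{2}.$$

Let $J$ be uniform on $\{1,\dots,p\}$. Its mutual information $I$ with the data is at most the average of these divergences. By Fano's inequality (Cover and Thomas, 2006), any guess of $J$ is wrong with probability at least $1-(I+\log2)/\log p\ge1/4$.

Guess the index of the point $h\mathbf e_j$ nearest to $\tilde\beta$. These points are $\sqrt2\,h$ apart, so a wrong guess forces $\|\tilde\beta-h\mathbf e_J\|_2\ge h/\sqrt2$. Some value of $J$ therefore has the stated property. $\square$

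*Proof of Theorem 3(b).* Choose $p\to\infty$ with $p\le\min_kn_k/16$ and $p^3(\log p)\,n_1/N\to0$. Put $\hat\Sigma_k=\mathbf X_k^\top\mathbf X_k/n_k$ and $\xi_k=\mathbf X_k^\top\mathbf y_k/n_k$. By Lemma 3(i), with probability tending to one all $\hat\Sigma_k$ have spectrum in $[1/4,9/4]$ and Assumption 2 holds. We work on this event.

The optimality conditions, with subgradients $z_k\in\lambda_k\,\partial\|\hat\theta_k\|_1$, read

$$\hat\Sigma_k(\hat\beta^{(0)}+\hat\delta^{(k)})=\xi_k-z_k\quad(k\ge1),\qquad\hat\Sigma_0\hat\beta^{(0)}=\xi_0+g,\quad g=\sum_{k\ge1}z_k-z_0.$$

Since $\mathrm E\|\xi_0\|_2^2=p/n_0$ and $n_0\gtrsim N$, we have $\|\xi_0\|_2=o_P(\sqrt p\,r_N)$. Also $\|z_k\|_2\le\sqrt p\,\lambda_k$ for every $k$. Hence there is a constant $c$ such that, with probability tending to one,

$$\|\hat\delta^{(1)}-\zeta\|_2\le c\sqrt p\,r_N,\qquad\zeta=\hat\Sigma_1^{-1}\xi_1.$$

Given the designs, each $\zeta_j$ is centered Gaussian with variance at least $4/(9n_1)$. The probability that some $|\zeta_j|$ is at most $c\sqrt p\,r_N$ is therefore $O(p^{3/2}r_N\sqrt{n_1})=o(1)$.

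So with probability tending to one, every coordinate of $\hat\delta^{(1)}$ is nonzero. Then $|z_{1j}|=\lambda_1$ and $|g_j|\ge\lambda_1/2$ for all $j$. Consequently, with probability tending to one,

$$\tfrac94\|\hat\beta^{(0)}\|_2\ge\|g\|_2-\|\xi_0\|_2\ge\sqrt p\,\lambda_1/4.\qquad\square$$

**Remark 3.** *A common level $\lambda_k=\lambda\asymp r_N$ does not avoid this failure. Take $K=2$ with both sources of size $o(N)$. The sign vectors of their least-squares estimates are independent and uniform, so with probability tending to one they agree on at least $p/3$ coordinates. On those coordinates $|g_j|\ge\lambda$, and again $\|\hat\beta^{(0)}\|_2\gtrsim\sqrt p\,r_N$.*

### C.3 Lemmas

The upper bounds use only Lemmas 1 and 2, both of which are standard. Lemma 3 serves only to verify Assumption 2 in the counterexamples.

**Lemma 1.** *Under Condition 1, $\max\{0,\lambda-\gamma t\}\le P'_\lambda(t)\le\lambda$ for all $t>0$. In particular, $P_\lambda$ is $\lambda$-Lipschitz.*

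*Proof.* By (iii), $P'_\lambda(t)\ge0$. By (v), the function $P'_\lambda(t)+\gamma t$ is nondecreasing, and by (ii) it tends to $\lambda$ as $t\downarrow0$. This gives the lower bound.

By (v), $P_\lambda$ is continuous, so (i), (ii) and the mean value theorem give $P_\lambda(t)/t\to\lambda$ as $t\downarrow0$. Then (iv) yields $P'_\lambda(t)\le P_\lambda(t)/t\le\lambda$. $\square$

**Lemma 2.** *Let $v=\sigma\sqrt{\alpha_u}$ and $r_k=\sqrt{\log p/n_k}\le1/\sqrt2$. Under Assumptions 1 and 3,*

$$\mathbb P\big(\|\nabla\ell_k(\beta^{(k)})\|_\infty>2vr_k\big)\le2/p.$$

*Proof.* For one observation, put $a=\mathbf x^\top\beta^{(k)}$ and $\xi=(y-\psi'(a))x_j$. The exponential-family form and Assumption 1 give

$$\mathrm E[e^{t\xi}\mid\mathbf x]=e^{\psi(a+tx_j)-\psi(a)-tx_j\psi'(a)}\le e^{\alpha_ut^2x_j^2/2}.$$

If $v^2t^2\le2$, Jensen's inequality and Assumption 3 give $\mathrm Ee^{t\xi}\le2^{v^2t^2/2}\le e^{v^2t^2/2}$. Chernoff's bound with $t=\pm2r_k/v$ bounds each tail of the sample mean of $\xi$, at level $2vr_k$, by $e^{-2n_kr_k^2}=p^{-2}$. Sum over the $2p$ tails. $\square$

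**Lemma 3.** *Let $\mathbf X$ be an $n\times p$ standard Gaussian matrix, with $n\to\infty$. For the linear model, the following hold with probability tending to one.*

*(i) If $p\le n/16$, the spectrum of $\mathbf X^\top\mathbf X/n$ lies in $[1/4,9/4]$. Hence Assumption 2 holds with $\alpha=1/4$ and $\tau=0$.*

*(ii) If $p/n\to\infty$ and $\log(p/n)=o(\log p)$, Assumption 2 holds with $\alpha=\tau=1/2$.*

*Proof.* (i) With probability at least $1-2e^{-t^2/2}$, all singular values of $\mathbf X$ lie within $\sqrt p+t$ of $\sqrt n$ (Davidson and Szarek, 2001, Theorem II.13). Take $t=\sqrt n/4$.

(ii) Let $U=\{u:\|u\|_2=1,\ \|u\|_1\le\sqrt{n/\log p}\}$, and let $\omega=\mathrm E\max_{u\in U}\langle G,u\rangle$ for $G\sim\mathcal N(0,I_p)$. The theorem of Gordon (1988) states that

$$\min_{u\in U}\|\mathbf Xu\|_2\ge\sqrt{n-1}-\omega-t$$

with probability at least $1-e^{-t^2/2}$. For $a>0$ and $u\in U$,

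$$\langle G,u\rangle\le a\|u\|_1+\|(|G|-a)_+\|_2,\qquad\mathrm E(|G_1|-a)_+^2\le e^{-a^2/2}.$$

Taking $a^2=4\log(p/n)$ gives $\omega\le a\sqrt{n/\log p}+n/\sqrt p=o(\sqrt n)$.

Now take $t=n^{1/4}$. With probability tending to one, $\|\mathbf Xu\|_2^2/n\ge\|u\|_2^2/2$ on the cone generated by $U$, which implies both inequalities of Assumption 2 there. Outside that cone their right-hand sides are negative, so they hold trivially. $\square$
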